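# Iterative Solution of Linear Programs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mangasarian showed that a solvable linear program can be solved by applying successive over-relaxation (SOR) to the dual of a sufficiently small quadratic perturbation. For nonzero constraint rows and a relaxation factor in $(0,2)$, every accumulation point of the iterates yields a solution, and the Slater condition makes the iterates bounded. We give a short self-contained proof that uses no theorem of the alternative, no existence theorem for multipliers and no representation theorem for polyhedra. Its main step is to choose one nonoptimal point for each set of active constraints. A similar finiteness argument gives a short proof of the later result that the whole sequence converges linearly whenever the constraints are feasible.

**Key Words:** Linear program, exact perturbation, least-norm solution, SOR methods, active sets.

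## 1. Introduction

This paper concerns a method of Mangasarian (Ref. 1) for the linear program

$$\text{Minimize } p^Tx \qquad \text{subject to } Ax\ge b \tag{1}$$

in which $A$ is a real $m\times n$ matrix without zero rows. The method applies projected SOR, with a relaxation factor in $(0,2)$, to the dual of

$$\text{Minimize } q(x)=\frac{\varepsilon}{2}\|x\|^2+p^Tx \qquad \text{subject to } Ax\ge b. \tag{2}$$

The main result of Ref. 1 consists of its Theorems 3.2 and 3.3. If (1) is solvable and $\varepsilon>0$ is small, then each accumulation point of the iterates solves the dual of (2) and yields a solution of (1) that does not depend on $\varepsilon$. If moreover $A\hat x>b$ for some $\hat x$, then the iterates are bounded.

The original proof has two halves. The first converts the dual of (2) into a linear complementarity problem and invokes two convergence theorems of Ref. 2. The hypothesis of one of them is verified with the Karush-Kuhn-Tucker multipliers of a further quadratic program with shifted constraints. The second half is the theorem of Mangasarian and Meyer (Ref. 3) that the solution of (2) solves (1) for small $\varepsilon$. The earlier proofs of that theorem known to us rest on the structure theory of polyhedra. Some use multipliers for an auxiliary least-norm problem (Refs. 3-4), and hence the Farkas lemma. Others express feasible points through finitely many generators, as González-Sanz and Nutz do for bounded feasible sets (Ref. 5).

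The proof given here needs none of this machinery. The second half follows from one observation. If $\bar x$ is optimal and $z$ is feasible but not optimal, then $\bar x-z$ is a feasible descent direction at *every* feasible point with the same active constraints as $z$. Finitely many directions therefore serve all nonoptimal points, and a small perturbation of the gradient spoils none of them. The first half reduces to one identity and one inequality.

The ingredients of the first half are classical. The iteration is a relaxed form of Hildreth's method (Refs. 6-7), the descent and fixed point argument is that of Refs. 2 and 8, and bounding dual level sets by a Slater point is a standard device (see Ref. 9). Uniform descent outside the solution set is also familiar, from the theory of weak sharp minima (Ref. 10). What we have not found elsewhere is the direct proof of Theorem 3.1 and the proof by supports of Theorem 5.1. We make no claim of novelty for the statements.

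Section 2 treats (2) for an arbitrary $\varepsilon>0$, and Section 3 completes the proof of the main theorem. The remaining sections are supplements. Section 4 covers equality constraints, for which Ref. 1 omits the proofs. Section 5 shows that feasibility alone makes the whole sequence converge.

As for notation, $A_j$ is row $j$ of $A$, $\|\cdot\|$ is the Euclidean norm, and $u_+$ has components $\max\{0,u_j\}$. Superscripts count iterations. We write $X=\{x\mid Ax\ge b\}$. The *active set* of a point $x\in X$ is $\{j\mid A_jx=b_j\}$.

## 2. Iterative Solution of the Perturbed Problem

Fix $\varepsilon>0$. Apart from the additive constant $\frac12\|p\|^2$, the dual problem (11) of Ref. 1 is

$$\underset{u\ge0}{\text{Minimize}}\ \ f(u)=\frac12\|A^Tu-p\|^2-\varepsilon b^Tu. \tag{3}$$

Put

$$x(u)=\varepsilon^{-1}(A^Tu-p),\qquad\text{so that}\qquad \nabla f(u)=\varepsilon\,(Ax(u)-b). \tag{4}$$

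Expanding the square on the right shows that, for all $u\in R^m$ and $z\in R^n$,

$$f(u)+\varepsilon q(z)=\frac{\varepsilon^2}{2}\|z-x(u)\|^2+\varepsilon u^T(Az-b). \tag{5}$$

The following is Algorithm 3.1 of Ref. 1.

**Algorithm 2.1** Let $0<\omega<2$ and $u^0\ge0$. For $i=0,1,\dots$ set

$$u^{i+1}=\Big(u^i-\omega D^{-1}\big(\nabla f(u^i)+K^i(u^{i+1}-u^i)\big)\Big)_+ \tag{6}$$

where $D$ is the diagonal of $AA^T$, and each $K^i$ is either its strictly lower or its strictly upper triangular part.

Thus the components are updated one at a time, in increasing or decreasing order. Component $u_j$ is replaced by $(u_j-\omega g/D_{jj})_+$, where $g$ is the $j$th partial derivative of $f$ at the current point.

**Theorem 2.1** *Let $\varepsilon>0$ and let $\{u^i\}$ be generated by Algorithm 2.1.*

*(a) Each accumulation point $u$ of $\{u^i\}$ solves (3), and $x(u)$ is the unique solution of (2).*

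*(b) If $A\hat x>b$ for some $\hat x$, then $\{u^i\}$ is bounded.*

**Proof** Since $u_j\ge0$, the change $t$ in component $j$ lies between $0$ and $-\omega g/D_{jj}$. Hence $gt\le-D_{jj}t^2/\omega$. The resulting change in $f$ is $gt+\frac12D_{jj}t^2$. Summing over the components gives

$$f(u^i)-f(u^{i+1})\ge\alpha\|u^{i+1}-u^i\|^2,\qquad \alpha=\Big(\frac1\omega-\frac12\Big)\min_jD_{jj}>0. \tag{7}$$

(a) By (7), $f(u^i)$ decreases to $f(u)$ and $u^{i+1}-u^i\to0$. Passing to the limit in (6) along a subsequence gives $u=(u-\omega D^{-1}\nabla f(u))_+$. By (4) this says that

$$u\ge0,\qquad Ax(u)\ge b,\qquad u^T(Ax(u)-b)=0.$$

So the right side of (5), which is nonnegative on $R^m_+\times X$, vanishes at the point $(u,x(u))$ of that set. This point therefore minimizes the left side, which means that $u$ solves (3) and $x(u)$ solves (2). The solution of (2) is unique because $q$ is strictly convex.

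(b) By (5) and (7), $\varepsilon(u^i)^T(A\hat x-b)\le f(u^0)+\varepsilon q(\hat x)$. Since $u^i\ge0$ and $A\hat x-b>0$, this bounds every component of $u^i$. ☐

## 3. Iterative Solution of the Linear Program

A strictly convex quadratic function has exactly one minimizer on a nonempty closed convex set. So if (1) is solvable, it has a unique solution $\bar x$ of least norm, and (2) has a unique solution for each $\varepsilon>0$. We now prove the perturbation result of Ref. 3 directly.

**Theorem 3.1** *If (1) is solvable, there is an $\bar\varepsilon>0$ such that $\bar x$ is the solution of (2) for every $\varepsilon\in(0,\bar\varepsilon]$.*

**Proof** Among the points of $X$ that do not solve (1), choose one for each active set that occurs. The chosen points form a finite, possibly empty, set $Z$. Since $p^T(z-\bar x)>0$ for $z\in Z$, there is an $\bar\varepsilon>0$ with

$$\bar\varepsilon\,\|\bar x\|\,\|z-\bar x\|<p^T(z-\bar x)\qquad\text{for all } z\in Z. \tag{8}$$

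Let $x$ solve (2) with $0<\varepsilon\le\bar\varepsilon$. From $q(x)\le q(\bar x)$ and $p^Tx\ge p^T\bar x$ we get $\|x\|\le\|\bar x\|$. It therefore suffices to show that $x$ solves (1).

If it does not, some $z\in Z$ has the same active set as $x$. For $j$ in this set, $A_j(\bar x-z)=A_j\bar x-b_j\ge0$. The other constraints are slack at $x$, so $x+t(\bar x-z)\in X$ for small $t>0$. But by (8),

$$\nabla q(x)^T(\bar x-z)=(\varepsilon x+p)^T(\bar x-z)\le\bar\varepsilon\,\|\bar x\|\,\|z-\bar x\|-p^T(z-\bar x)<0.$$

This contradicts the optimality of $x$ for (2). ☐

The main theorem, which comprises Theorems 3.2 and 3.3 of Ref. 1, follows at once.

**Theorem 3.2** *Let (1) be solvable. There is an $\bar\varepsilon>0$, depending only on $A$, $b$ and $p$, such that the following hold for every $\varepsilon\in(0,\bar\varepsilon]$ and every sequence $\{u^i\}$ generated by Algorithm 2.1.*

*(a) Each accumulation point $u$ of $\{u^i\}$ solves (3). The point $x=\varepsilon^{-1}(A^Tu-p)$ is the unique solution of (2) and is the least-norm solution of (1). In particular it is independent of $\varepsilon$.*

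*(b) If $A\hat x>b$ for some $\hat x$, then $\{u^i\}$ is bounded and so has an accumulation point.*

**Proof** Take $\bar\varepsilon$ from Theorem 3.1 and apply Theorem 2.1. ☐

**Remark 3.1** In Ref. 1 the solvability of (1) is assumed in Theorem 3.1 and carried tacitly into the later theorems. It cannot be dropped. For the problem of minimizing $-x$ subject to $x\ge0$, the Slater condition holds and the sequence $u^i\equiv0$ satisfies (6), yet there is no solution.

## 4. Linear Programs with Equality Constraints

Consider now

$$\text{Minimize } p^Tx\qquad\text{subject to } Ax\ge b,\ \ Cx=d \tag{9}$$

where neither $A$ nor $C$ has a zero row. The perturbed problem is to minimize $q$ under the same constraints. In (3)-(6) replace $A$, $b$ and $u$ by $\binom AC$, $\binom bd$ and $\binom uv$. Leave $v$ and $v^0$ unrestricted in sign, and take the positive part in (6) only in the components of $u$. This gives the dual problem (15) of Ref. 1, up to a constant, and Algorithm 4.1 of that paper. Its Theorems 4.1 and 4.2 are contained in the following.

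**Theorem 4.1** *Let (9) be solvable. There is an $\bar\varepsilon>0$ such that the following hold for every $\varepsilon\in(0,\bar\varepsilon]$.*

*(a) Each accumulation point $(u,v)$ of the iterates solves the dual problem. The point $x(u,v)=\varepsilon^{-1}(A^Tu+C^Tv-p)$ is the unique solution of the perturbed problem and is the least-norm solution of (9).*

*(b) If $A\hat x>b$ and $C\hat x=d$ for some $\hat x$, and the rows of $C$ are linearly independent, then the iterates are bounded.*

**Proof** (a) A component of $v$ changes by exactly $-\omega g/D_{jj}$, so (7) still holds. The limit of (6) now also gives $Cx(u,v)=d$. The new term $\varepsilon v^T(Cz-d)$ in (5) vanishes for feasible $z$. The proof of Theorem 2.1(a) therefore applies. So does Theorem 3.1, once $Cx=d$ is written as $Cx\ge d$, $-Cx\ge-d$.

(b) With $z=\hat x$, (5) and (7) bound both $u^i$ and $x(u^i,v^i)$. Hence $C^Tv^i=\varepsilon x(u^i,v^i)+p-A^Tu^i$ is bounded. Since $C^T$ is injective, $v^i$ is bounded too. ☐

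## 5. Convergence of the Whole Sequence

Luo and Tseng (Ref. 11) later proved that the SOR iterates converge without a constraint qualification. They then obtained a linear rate from a polyhedral error bound (Ref. 12). Another convergence proof, through a dual quadratic program, is due to De Pierro and Iusem (Ref. 13).

The proof below needs no polyhedral error bound. It follows the usual scheme of combining sufficient decrease with a gradient inequality (Refs. 14-15). Because only finitely many supports can occur, that inequality is needed only for unconstrained quadratics, where it is immediate.

**Theorem 5.1** *Let $X$ be nonempty, let $\varepsilon>0$, and let $\{u^i\}$ be generated by Algorithm 2.1. Then $\|u^i-u\|=O(\rho^i)$ for some solution $u$ of (3) and some $\rho\in(0,1)$. The same holds for the iteration and dual problem of Section 4 whenever (9) is feasible.*

**Proof** By (5) with a feasible $z$, the values $f(u^i)$ are bounded below. By (7) they decrease to a limit $f^*$, and $s^i=u^{i+1}-u^i\to0$.

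Let $J_i=\{j\mid u^{i+1}_j\ne0\}$. For $j\in J_i$ the positive part in (6) has no effect. Since $\nabla f(u^{i+1})=\nabla f(u^i)+AA^Ts^i$, it follows that

$$\big(\nabla f(u^{i+1})\big)_j=\big((AA^T-\omega^{-1}D-K^i)s^i\big)_j\qquad\text{for } j\in J_i. \tag{10}$$

Fix a set $J$ that equals $J_i$ for infinitely many $i$. Let $h$ be the restriction of $f$ to the subspace of vectors that vanish outside $J$. By (10), $\nabla h(u^{i+1})\to0$ along these $i$. The affine map $\nabla h$ has closed range, so $\nabla h(a)=0$ at some point $a$ of the subspace, not necessarily nonnegative. In orthonormal coordinates $y$ that are centered at $a$ and diagonalize the Hessian,

$$h=h(a)+\frac12\sum_l\lambda_ly_l^2,\qquad \|\nabla h\|^2=\sum_l\lambda_l^2y_l^2,\qquad\lambda_l\ge0.$$

Hence there is a constant $\kappa_J$ such that, on the whole subspace,

$$0\le h-h(a)\le\kappa_J\|\nabla h\|^2. \tag{11}$$

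This is trivially true if $J$ is empty. Evaluating (11) at $u^{i+1}$ and letting $i\to\infty$ with $J_i=J$ shows that $h(a)=f^*$.

For all large $i$, $J_i$ is one of the finitely many sets just considered. Put $r_i=f(u^i)-f^*$. By (11), (10) and (7), there is a constant $\gamma>0$ such that, for all large $i$,

$$r_{i+1}\le\gamma\alpha\|s^i\|^2\le\gamma(r_i-r_{i+1}),\qquad\text{and so}\qquad r_{i+1}\le\frac{\gamma}{1+\gamma}\,r_i.$$

Since $\alpha\|s^i\|^2\le r_i$, we get $\|s^i\|=O(\rho^i)$ with $\rho=\sqrt{\gamma/(1+\gamma)}$. Summing the steps shows that $\{u^i\}$ converges at this rate, and its limit solves (3) by Theorem 2.1(a).

In the setting of Section 4 the components of $v$ are never truncated, so (10) and the rest of the argument are unchanged. ☐

**Remark 5.1** If (1) is solvable and $0<\varepsilon\le\bar\varepsilon$, Theorems 3.2 and 5.1 show that $x(u^i)$ converges to the least-norm solution at a geometric rate, with or without the Slater condition.
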